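# Optimal Intrusion Recovery Thresholds under a Periodic Deadline Can Simulate Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the local control problem in the TOLERANCE architecture of Hammar and Stadler. A node is healthy or compromised, its controller observes noisy alerts, and a recovery is forced every $\Delta_R$ time-steps. The optimal strategy is known to be a sequence of belief thresholds. We show that this sequence can carry out any computation. Consider a node that does not crash, with rational attack and update probabilities satisfying $p_A>0$ and $p_A+p_U<1$. For any Turing machine, we construct a time-invariant detector and a cost weight such that equally spaced thresholds lie above or below a fixed belief according to the machine's output. It follows that, for one fixed node, a single exactly optimal decision is EXPTIME-complete when $\Delta_R$ is given in binary. For each $\varepsilon>0$, the node can be chosen so that no deterministic multitape Turing machine makes this decision in time $O(\Delta_R^{1-\varepsilon})$. The construction also refutes the monotonicity of thresholds claimed for TOLERANCE. These limits concern exact optimality: one constant threshold always comes within $1/\Delta_R$ of the optimal average cost.

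## I. Introduction

An intrusion-tolerant system must recover compromised replicas before too many accumulate. Recoveries can be scheduled periodically or triggered by an intrusion detector. The TOLERANCE architecture of Hammar and Stadler [1] combines the two. Each node recovers when its belief of being compromised reaches a threshold, and a bounded-time-to-recovery (BTR) constraint forces a recovery every $\Delta_R$ time-steps.

The resulting control problem is a version of the classical machine replacement problem [2]. It has two actions and, in the absence of crashes, two hidden states. Three statements about it are made in [1]: (*i*) a threshold strategy is optimal; (*ii*) the thresholds increase as the forced recovery approaches; and (*iii*) the problem is PSPACE-hard. Based on (*i*), the algorithm in [1] searches over $\Delta_R-1$ thresholds.

These statements suggest room for improvement. The hardness result cited for (*iii*) requires a growing state space [5], so it does not cover this problem. Further, the model is time-invariant and its belief is a single number. One may therefore hope for a simple description of the thresholds, and for an algorithm that finds any one of them without computing the others.

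In this paper, we show that neither exists in general. Our contributions are the following. They concern nodes that do not crash, except where noted, and the detector and cost weight in the first three are constructed.

1. We prove that the optimal thresholds can reproduce the output of any Turing machine (Thm. 1).
2. We give a node for which every optimal threshold sequence changes direction $\Omega(\Delta_R)$ times. For each large $\Delta_R$, this persists with small positive crash probabilities that meet the assumptions of [1], which refutes (*ii*) (Cor. 1).
3. We prove that one exactly optimal decision is EXPTIME-complete for a fixed node, with $\Delta_R$ in binary as the only input (Thm. 2). For this encoding, the result strengthens (*iii*) to an unconditional exponential lower bound.
4. We delimit these results by showing that a constant threshold loses at most $1/\Delta_R$ (Prop. 1).

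## II. The Intrusion Recovery Use Case

We consider one node of a replicated system. An attacker may compromise its replica, and a software update may remove the attacker. The node controller sees neither event. At each time-step it receives an observation from a detector and decides whether to wait or to recover. It pays for each recovery and for each step in which it leaves a compromised replica running.

The nodes in [1] solve this problem independently. A lower bound for one node therefore applies to the architecture as a whole.

## III. Formalizing Intrusion Recovery with a Deadline

**Notation.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, applied coordinatewise to vectors. $\|\cdot\|$ is the maximum norm and $[\![\cdot]\!]$ is the Iverson bracket.

We use the model of [1, §V-A] with zero crash probabilities, and the timing of [1, Apps. A–B]. The state is healthy ($\mathbb H$) or compromised ($\mathbb C$).

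- *Waiting* costs $\eta\ge1$ in state $\mathbb C$ and nothing in state $\mathbb H$. The state then moves from $\mathbb H$ to $\mathbb C$ with probability $p_A$, and from $\mathbb C$ to $\mathbb H$ with probability $p_U$.
- *Recovering* costs $1$. The next state is $\mathbb C$ with probability $p_A$.

Observations come from a finite set and have distribution $Z_{\mathbb H}$ or $Z_{\mathbb C}$, according to the current state. Both distributions are strictly positive. Ordering the observations by the likelihood ratio $Z_{\mathbb C}/Z_{\mathbb H}$ makes the detector $Z$ totally positive of order 2 (TP-2), as required in [1]. An *instance* is a tuple $(p_A,p_U,\eta,Z)$. Throughout, we assume

$$p_A>0,\qquad p_U\ge 0,\qquad p_A+p_U<1. \tag{1}$$

Put $p=p_A$, $\beta=1-p_A-p_U$, and $q(b)=p+\beta b$. If the controller waits at belief $b$, then the next observation $o$ has probability $P(o|b)$ and leads to the belief $F(b,o)$, where

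$$P(o|b)=(1-q(b))Z_{\mathbb H}(o)+q(b)Z_{\mathbb C}(o),\qquad F(b,o)=\frac{q(b)Z_{\mathbb C}(o)}{P(o|b)}.$$

After a recovery, the same formulas apply with $b=0$. We write $T\phi(b)=\sum_oP(o|b)\phi(F(b,o))$.

The BTR constraint divides time into identical periods [1, App. B], which gives the following problem.

**Problem 1 (Optimal Intrusion Recovery).** Minimize the expected cost of $\Delta_R$ time-steps that begin just after a recovery and end with a forced recovery.

Let $V_n(b)$ be the optimal remaining cost when the forced recovery is $n$ steps away. Then $V_0=1$ and

$$V_n(b)=\min\{1+v_n,\ \eta b+TV_{n-1}(b)\},\qquad v_n=TV_{n-1}(0).$$

The optimal average cost is $v_{\Delta_R}/\Delta_R$. Let $D_n(b)$ be the first term of the minimum minus the second, that is, the advantage of waiting. With $v_0=0$ and $D_0=0$, we have $V_n=1+v_n-D_n^+$. Hence, for $n\ge1$,

$$D_n(b)=v_n-v_{n-1}-\eta b+TD_{n-1}^+(b),\qquad D_n(0)=1. \tag{2}$$

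The operator $T$ preserves nonincreasing functions. Indeed, $F(b,o)$ increases with $b$ and with the likelihood ratio of $o$, and this ratio is stochastically larger under $Z_{\mathbb C}$ than under $Z_{\mathbb H}$. By induction, $D_n$ is continuous and strictly decreasing, and $D_n(b)\le1-\eta b$.

The unique zero $\alpha_n$ of $D_n$ is the *optimal threshold*. Waiting is the only optimal action if $b<\alpha_n$, and recovering is the only optimal action if $b>\alpha_n$. Step $t$ of a period uses the threshold $\alpha_{\Delta_R-t}$.

## IV. The Structure of Optimal Recovery Strategies

By a *machine* we mean a deterministic multitape Turing machine that starts on blank tapes, runs forever, and has control states labeled $0$ or $1$. Its *output* $\omega_t$ is the label of its state after $t$ steps.

**Theorem 1.** *Assume that the node does not crash and that $p_A,p_U$ are rational and satisfy (1). Given a machine, one can compute a rational detector $Z$, a rational weight $\eta\ge1$, a rational belief $\alpha$, and integers $K,K_0\ge1$ such that, for all $t\ge0$,*

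$$\alpha_{Kt+K_0}>\alpha\ \text{ if }\omega_t=1,\qquad \alpha_{Kt+K_0}<\alpha\ \text{ if }\omega_t=0. \tag{3}$$

*Moreover:*

*(a) for every $\Delta_R$ and every optimal strategy, the belief equals $\alpha$ with positive probability at every step of the period;*

*(b) for this fixed instance, the sign of $\alpha_n-\alpha$ can be computed in time $O(n^2)$.*

*Proof.* See Appendices A–D. ∎

Theorem 1 applies, for example, to the values $p_A=0.1$ and $p_U=0.02$ used in the evaluation of [1], and to the classical case $p_U=0$. By (a), the computation determines actions that an optimal controller actually takes.

The difficulty in the proof is that two hidden states leave no room for a program. We store the program in the detector and use the time since the last recovery as an address. A run of quiet observations moves the belief through distinct values $b_0<b_1<\cdots$. For each of the first few values, one special observation sends that value exactly to $\alpha$, where the two actions are almost tied. The choice at $\alpha$ contributes a nonlinear term to the Bellman equation, with a delay and a weight that we control.

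A special observation can also arrive too early, which creates unwanted linear terms. We cancel all but one of them with further observations (Appendix A). What remains is a scalar recurrence with almost arbitrary weights (Appendix B), in which we embed a simulation of the machine (Appendices C–D).

**Corollary 1.** *Assume that $p_A,p_U>0$ are rational and satisfy (1). There are $Z$, $\eta$, $\alpha$, and $c>0$ such that, for all large $\Delta_R$, the thresholds of every optimal threshold strategy cross $\alpha$ at least $c\Delta_R$ times in a period. This holds without crashes. For each such $\Delta_R$, it also holds for some positive crash probabilities that satisfy assumptions A–E of [1, Thm. 1], where a crash is observed and ends the node's costs.*

*Proof.* See Appendix E. ∎

In our notation, [1, Cor. 1] asserts that $\alpha_{n+1}\le\alpha_n$. Corollary 1 shows that this is false, and that no other choice of optimal thresholds restores it. The optimality of threshold strategies [1, Thm. 1] is unaffected.

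**Remark.** A single failure of monotonicity can be checked by hand, and such failures are known in related models [3], [4]. Take $p_A=0.1$, $p_U=0.02$, $\eta=2$, and $Z_{\mathbb H}=Z_{\mathbb C}$. Then (2) gives $(\alpha_1,\dots,\alpha_4)\approx(0.5,\,0.266,\,0.188,\,0.265)$.

## V. Computing Optimal Recovery Strategies

Listing all thresholds takes at least $\Delta_R-1$ steps. We therefore ask for only one decision.

**Problem 2 (First Recovery Decision).** Fix an instance and a belief $\alpha$. Given $\Delta_R\ge2$ in binary, decide whether it is optimal to recover at the first step of a period when the belief is $\alpha$.

**Theorem 2.** *Assume that the node does not crash and that $p_A,p_U$ are rational and satisfy (1). For every $\varepsilon\in(0,1)$, there are rational $Z,\eta,\alpha$ for which Problem 2*

*(a) is EXPTIME-complete;*

*(b) can be solved in time $O(\Delta_R^2)$; and*

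*(c) cannot be solved in time $O(\Delta_R^{1-\varepsilon})$ by a deterministic multitape Turing machine.*

*Proof.* See Appendix F. ∎

**Corollary 2.** *Given a rational instance without crashes, a rational belief $\alpha$, and an arithmetic progression, it is undecidable whether the answer to Problem 2 is "yes" for every $\Delta_R$ in the progression.*

*Proof.* Apply Theorem 1 to a machine that outputs $0$ until a given Turing machine halts, and $1$ afterwards. Use the progression $\Delta_R=Kt+K_0+1$, $t\ge0$. ∎

Theorem 2 says that the $\Delta_R$ stages of backward induction cannot in general be shortcut. It relies on no complexity conjecture. The situation changes if a small loss is acceptable.

**Proposition 1.** *For every instance without crashes that satisfies (1), there is a constant threshold, independent of $\Delta_R$, whose average cost under the BTR constraint exceeds the optimum by at most $1/\Delta_R$.*

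*Proof.* See Appendix G. ∎

### Discussion of the Results

The results locate the possible improvements of [1]. Reducing its $\Delta_R-1$ thresholds to one costs at most $1/\Delta_R$. Removing this last loss can require an arbitrary computation of length proportional to $\Delta_R$. General algorithms that are much faster than backward induction must therefore be approximate.

Our instances are worst cases and do not resemble measured detectors. The observation space is a very large constant, $\eta$ is large, and the controller recovers at most time-steps. The construction also uses exact equalities between parameters, and the differences $\alpha_n-\alpha$ decay exponentially in $n$. We claim no hardness for approximation to a fixed accuracy, or for $\Delta_R$ written in unary.

## VI. Related Work

### A. Threshold Strategies for Replacement and Recovery

Threshold rules for two-state replacement go back to Girshick and Rubin [2]; see also [13]. The closest structural results are those of Grosfeld-Nir [3] and of Ben-Zvi and Grosfeld-Nir [4]. They show that finite-horizon thresholds need not be monotone in the remaining time, for uniform and binomial observations, respectively. Non-monotonicity itself is thus due to them. Theorem 1 shows that the oscillations can follow the run of any Turing machine.

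Recent work proves threshold results for restart problems [14] and develops approximate methods for recovery with dependent failures [15].

### B. Complexity of Markov Decision Problems

Papadimitriou and Tsitsiklis [5] prove PSPACE-hardness for partially observed problems. Balaji et al. [6] prove that the optimal first action of a fully observed problem is EXPTIME-complete when the horizon is in binary. Problem 2 follows their formulation. Both reductions encode the input in a growing state space. Undecidability is known for probabilistic automata with a fixed but much larger number of states [8].

In contrast, our process has two hidden states with prescribed transition probabilities, and only the horizon varies. We know of no earlier universality or EXPTIME-hardness result with two hidden states. The role of tied actions near the fixed point of a Bellman operator, which we exploit, is studied by Varonka and Watanabe [7].

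### C. Simulation of Turing Machines

Simulation by piecewise affine maps and recurrent networks is established in [9], [10]. Appendix C adapts the base-4 stack encoding of Siegelmann and Sontag [9] to decaying noise. Single threshold neurons with memory are studied in [11]. Separating delays by a set with distinct sums is a standard combinatorial device. The main new step is the exact realization of a programmable recurrence by a two-state Bayes filter.

## VII. Conclusion and Future Work

We have shown that, for a node without crashes, a suitable detector and cost weight make the optimal recovery thresholds simulate any given Turing machine. Threshold structure therefore does not make exact decisions easy, even for a fixed node, although a constant threshold is within $1/\Delta_R$ of optimal.

Three questions remain open. The first is whether universality holds for a binary detector. The second is whether it holds for a prescribed weight such as $\eta=2$. The third is whether it survives fixed positive crash probabilities over unbounded horizons.

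## Appendix A: A Detector That Realizes a Recurrence

In Appendices A–D, $p_A$ and $p_U$ are fixed as in Theorem 1.

**Lemma 1.** *Let $M\ge2$, let $\nu\in(0,1)$ be rational, and let $e_1(\lambda),\dots,e_M(\lambda)$ be rational affine functions that are positive on $[0,1]$. One can compute rational $Z,\eta,\alpha$, a rational $\lambda\in(0,1)$, and rationals $f_n\in[0,\nu]$ with $f_n=0$ for $n\ge M$, such that $\alpha_n-\alpha$ has the sign of $Y_n$ for all $n\ge1$. Here $Y_n=0$ for $n\le0$, and*

$$Y_n=\lambda Y_{n-M}+\sum_{j=1}^{M+1}(e_{j-1}-e_j)Y_{n-j}^++[\![n=1]\!]+f_n, \tag{4}$$

*with $e_j=e_j(\lambda)$ and $e_0=e_{M+1}=0$. The instance has properties (a) and (b) of Theorem 1.*

*Proof.* We choose a small rational $\alpha>0$ and then a small rational $\sigma>0$. Constants in $O(\cdot)$ depend on neither. Put

$$\theta=\frac{1-p}{2},\qquad \tau=\alpha\beta\sigma,\qquad \delta=(1+\theta)\tau.$$

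**Step 1: The observations.** The *quiet* observation $\mathsf q$ has

$$Z_{\mathbb H}(\mathsf q)=\sigma(1+\theta\alpha),\qquad Z_{\mathbb C}(\mathsf q)=\sigma\theta\alpha.$$

For $b\in[0,2\alpha]$, we have $P(\mathsf q|b)=\sigma(1-p+O(\alpha))$ and $F(b,\mathsf q)=\alpha(p/2+O(\alpha))$. Take $\alpha<p/2$ so small that $F(b,\mathsf q)\le\alpha/2$ on this interval. Define

$$b_0=0,\qquad b_{i+1}=F(b_i,\mathsf q),\qquad r_i=\prod_{j<i}P(\mathsf q|b_j).$$

Since $F(\cdot,\mathsf q)$ is strictly increasing and $b_1>0$, we have $b_0<b_1<\cdots\le\alpha/2$. The numbers $b_i$ and $r_i/\sigma^i$ do not depend on $\sigma$, and $r_i/\sigma^i\to(1-p)^i$ as $\alpha\to0$.

Next we define $2M-1$ beliefs $k$, called *anchors*, with weights $\pi_k$:

$$\begin{aligned}
k&=b_{j-1}, & \pi_k&=e_j(\lambda)\,\delta^j/r_{j-1} && (1\le j\le M),\\
k&=(b_{j-1}+b_j)/2, & \pi_k&=z_j\,\delta^j/r_{j-1} && (1\le j\le M-1).
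\end{aligned}$$

The numbers $z_j,\lambda\in(0,1)$ are chosen in Step 2. Each anchor has an observation $o_k$ with

$$Z_{\mathbb H}(o_k)=\pi_k\frac{1-\alpha}{1-q(k)},\qquad Z_{\mathbb C}(o_k)=\pi_k\frac{\alpha}{q(k)}.$$

Then $P(o_k|k)=\pi_k$, and $F(b,o_k)-\alpha$ has the sign of $b-k$. For $b\in[0,2\alpha]$,

$$P(o_k|b)/\pi_k=1+O(\alpha),\qquad F(b,o_k)/\alpha=1+O(\alpha). \tag{5}$$

Neither ratio depends on $\sigma$ or $\pi_k$. Take $\alpha$ so small that the second ratio lies in $[1/2,2]$.

The last observation is an *alarm*, which receives the remaining probability in each state. This probability is positive when $\sigma$ is small. All other observations have likelihood ratio below $1$, so the alarm has likelihood ratio above $1$. It therefore always leads to a belief of at least $p>2\alpha$.

**Step 2: The weights.** Set $m_0=\gamma_0=1$ and $m_M=\lambda$. For $1\le i\le M-1$, define

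$$\begin{aligned}
m_i&=\delta^{-i}r_{i-1}\sum_{k>b_{i-1}}P(o_k|b_{i-1}),\\
\gamma_i&=\delta^{-i}r_{i-1}\sum_{k>b_{i-1}}P(o_k|b_{i-1})\Big(1-\frac{F(b_{i-1},o_k)}{\alpha}\Big).
\end{aligned}$$

These sums contain the midpoint anchor with index $j=i$ and all anchors with index $j>i$. An anchor with index $j$ carries the factor $\delta^{j-i}r_{i-1}/r_{j-1}$, which is $O(\alpha^{j-i})$ and independent of $\sigma$.

Thus $m_i$ and $\gamma_i$ are rational affine functions of $(z_1,\dots,z_{M-1},\lambda)$ that do not depend on $\sigma$. By (5), $m_i\to z_i$ and $\gamma_i\to0$ coefficientwise as $\alpha\to0$.

We impose the $M$ linear equations

$$m_i=m_{i-1}-\frac{\gamma_{i-1}}{1+\theta},\qquad 1\le i\le M. \tag{6}$$

As $\alpha\to0$, they converge to the nonsingular system

$$\frac{\theta}{1+\theta}=z_1=\cdots=z_{M-1}=\lambda.$$

For small $\alpha$, (6) therefore has a rational solution in $(0,1)^M$. For this solution $\gamma_i\ge0$, and $\sum_{i=1}^{M-1}\gamma_i\le\nu$ if $\alpha$ is small enough. Fix such an $\alpha$.

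For $\delta<1$, define $\eta$ and $f_n$ by

$$\alpha\eta\sum_{i=0}^{M-1}\delta^i\gamma_i=1-\delta,\qquad f_n=\alpha\eta\sum_{i=n}^{M-1}\delta^{i-n}\gamma_i\quad(n\ge1). \tag{7}$$

Then $\alpha\eta\le1$ and $f_n\in[0,\nu]$. The solution of (4) satisfies $|Y_n|\le C^n$ for a constant $C$ that does not depend on $\sigma$.

Choose a rational $\zeta\in(0,1/2)$ smaller than $|1-F(b_i,o_k)/\alpha|$ for all $0\le i\le M$ and all anchors $k\ne b_i$. Finally, fix $\sigma$ so small that the alarm probabilities are positive, $\alpha\eta\ge1/2$, and $C\delta\le\zeta/2$. In particular, $\eta\ge1$. Suitable $\alpha$ and $\sigma$ can be found by search, since all requirements reduce to finitely many rational inequalities.

**Step 3: The Bellman equation.** Set $\ell_n=D_n=0$ for $n\le0$. For $n\ge1$, let

$$\ell_n(b)=v_n-v_{n-1}-\eta b+P(\mathsf q|b)\,\ell_{n-1}(F(b,\mathsf q)).$$

For any affine function $\ell$,

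$$P(\mathsf q|b)\,\ell(F(b,\mathsf q))=Z_{\mathbb H}(\mathsf q)(1-q(b))\,\ell(0)+Z_{\mathbb C}(\mathsf q)\,q(b)\,\ell(1).$$

Hence each $\ell_n$ is affine. Write $\ell_n(b)=y_n+B_n(1-b/\alpha)$. Comparing slopes gives, for all integers $n$,

$$B_n-\delta B_{n-1}=\alpha\eta[\![n\ge1]\!]+\tau y_{n-1}. \tag{8}$$

Let $I=[b_M,2\alpha]$. We prove by induction on $n\ge1$ that

$$D_n=\ell_n\text{ on }I,\qquad B_n\ge\tfrac12,\qquad y_n=\delta^nY_n. \tag{9}$$

First note what (9) implies. Since $|y_n|\le\zeta/2$, the zero of $\ell_n$ lies in $I$, and so

$$\alpha_n=\alpha(1+y_n/B_n)\in[\alpha(1-\zeta),\,\alpha(1+\zeta)]. \tag{10}$$

Now suppose that (9) holds at all positive indices below $n$. From $b\in I$, the quiet observation leads into $[b_M,\alpha/2]$, where $D_{n-1}^+=\ell_{n-1}$. Every other observation leads above $\alpha(1+\zeta)$, where $D_{n-1}^+=0$, because all anchors lie below $b_M$. By (2), $D_n=\ell_n$ on $I$.

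Also, $B_{n-1}\ge|y_{n-1}|$ and $\delta\ge\tau$. Hence (8) gives $B_n\ge\alpha\eta\ge1/2$.

To determine $y_n$, consider the beliefs $b_i$ with $i<M$. From $b_i$, the observation $o_k$ leads

- above $\alpha(1+\zeta)$ if $k<b_i$;
- exactly to $\alpha$ if $k=b_i$;
- to a point of $I$ below $\alpha(1-\zeta)$ if $k>b_i$.

Consequently, for every $s\le n$,

$$\begin{aligned}
(D_s-\ell_s)(b_i)={}&P(\mathsf q|b_i)\,(D_{s-1}-\ell_{s-1})(b_{i+1})\\
&+\pi_{b_i}\,y_{s-1}^++\sum_{k>b_i}P(o_k|b_i)\,\ell_{s-1}(F(b_i,o_k)).
\end{aligned}$$

Apply this identity successively at $b_0,\dots,b_{M-1}$. The remainder at $b_M\in I$ vanishes. Using $D_s(0)=[\![s\ge1]\!]$ and $\ell_s(0)=y_s+B_s$, we obtain, for $s\le n$,

$$\sum_{i=0}^{M-1}\delta^i\big(m_iy_{s-i}+\gamma_iB_{s-i}\big)+\sum_{j=1}^M\delta^je_j\,y_{s-j}^+=[\![s\ge1]\!]. \tag{11}$$

**Step 4: Cancellation.** Take (11) at $s=n$, subtract $\delta$ times (11) at $s=n-1$, and eliminate the slopes with (8). For $1\le i\le M-1$, the linear term $y_{n-i}$ has coefficient

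$$\delta^i\Big(m_i-m_{i-1}+\frac{\gamma_{i-1}}{1+\theta}\Big),$$

which is zero by (6). The coefficient of $y_{n-M}$ is $-\lambda\delta^M$, by the last equation of (6). Therefore

$$\begin{aligned}
y_n-\lambda\delta^My_{n-M}&+\sum_{j=1}^{M+1}\delta^j(e_j-e_{j-1})\,y_{n-j}^+\\
&=1-\delta[\![n\ge2]\!]-\alpha\eta\sum_{i=0}^{\min(n,M)-1}\delta^i\gamma_i.
\end{aligned}$$

By (7), the right side equals $\delta^n([\![n=1]\!]+f_n)$. Comparison with (4) gives $y_n=\delta^nY_n$, which completes the induction. By (10), $\alpha_n-\alpha$ has the sign of $Y_n$.

**Step 5: Properties (a) and (b).** An alarm has positive probability at every step, and by (10) every optimal strategy then recovers. After any recovery, including the one that precedes the period, the observation $o_{b_0}$ produces the belief $\alpha$ with positive probability. This proves (a).

Let $N$ be a common denominator of the coefficients in (4), including the $f_n$. Then $N^nY_n$ is an integer with $O(n)$ bits. It is obtained from its predecessors by a fixed number of additions, sign tests, and multiplications by constants. This proves (b). ∎

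## Appendix B: Programming the Weights

The weights in (4) sum to zero and have negative partial sums. Rescaling confines the effect of these restrictions to the first and last delays.

**Lemma 2.** *Let $M\ge2$, let $\nu\in(0,1)$ be rational, and let $w_1(\kappa),\dots,w_{M-1}(\kappa)$ be rational affine functions. One can compute an instance and a belief $\alpha$ as in Lemma 1 for which $\alpha_n-\alpha$ has the sign of $u_n$. Here $u_n=0$ for $n\le0$, and*

$$u_n=\sum_{j=1}^{M-1}w_j(\kappa)\,u_{n-j}^+-h\,u_{n-1}^++h'u_{n-M-1}^+-\kappa\,u_{n-M}^-+[\![n=1]\!]+\varphi_n \tag{12}$$

*for some $h\ge0$ and $\kappa,h',\varphi_n\in[0,\nu]$, with $\varphi_n=0$ for $n\ge M$.*

*Proof.* Let $\Omega$ be a rational upper bound on $\sum_j|w_j(\kappa)|$ for $\kappa\in[0,1]$. For an integer $g\ge1$, put $H=1+\Omega g^{M-1}$ and $\kappa=\lambda g^{-M}$. Define

$$e_j=H-\sum_{i=1}^jw_i(\kappa)g^i\quad(1\le j<M),\qquad e_M=e_{M-1}+\lambda.$$

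These are affine functions of $\lambda$, with values in $[1,2H]$ on $[0,1]$. Apply Lemma 1. The weight $e_{j-1}-e_j$ equals $w_1g-H$ for $j=1$ and $w_jg^j$ for $1<j<M$. It equals $-\lambda$ for $j=M$ and $e_M$ for $j=M+1$.

Since $Y-Y^+=-Y^-$, the sequence $u_n=g^{1-n}Y_n$ satisfies (12) with $h=H/g$, $h'=e_Mg^{-M-1}$, and $\varphi_n=g^{1-n}f_n$. Uniformly in $\lambda$, we have $\kappa\le g^{-M}$ and $h'=O(g^{-2})$. Both are at most $\nu$ if $g$ is chosen large enough. ∎

## Appendix C: A Network That Tolerates Decaying Noise

**Lemma 3.** *Given a machine, one can compute a rational square matrix $W$ with zero diagonal, a rational vector $c$, a coordinate $\mathrm{out}$, an integer $L\ge1$, and rationals $\mu,R>0$ with the following property. Suppose that*

$$\|X(0)\|\le\mu,\qquad\|X(t)-WX(t-1)^+-c\|\le\mu8^{-t}\quad(t\ge1). \tag{13}$$

*Then $\|X(t)\|\le R$ for all $t$. Further, $X_{\mathrm{out}}(Lt+1)$ is positive if $\omega_t=1$ and negative if $\omega_t=0$.*

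*Proof.* Replace each tape by two stacks over the alphabet $\{1,3\}$, using fixed-length codes for the tape symbols and a bottom marker. This gives a stack machine whose stacks are never empty. In one step it reads the top symbols, changes state, and pushes or pops at most one symbol per stack. By adding idle steps, we let each Turing step take exactly $l_0$ stack steps. We label the states so that the label after $l_0t$ steps is $\omega_t$.

Encode the state by a unit vector. Encode a stack $a_1a_2\cdots a_h$, read from the top, by $\sum_ia_i4^{-i}$. Let $\xi^s$ be the code of the configuration after $s$ stack steps.

A *case* $\chi$ specifies the state and the top symbols. Its codes lie in a box $\mathcal B_\chi$, in which the state coordinates are fixed and a stack with top symbol $a$ ranges over $[a/4,(a+1)/4]$. Distinct boxes are at distance at least $1/4$. In case $\chi$, one step is an affine map $A_\chi$. This map sets the state coordinates to constants, and acts on each stack as $x$, $(x+a)/4$, or $4x-a$. Define, coordinatewise,

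$$\Phi(\xi)=\Big(\max_\chi\Big[\min\{A_\chi(\xi),2\}-16\big(\operatorname{dist}(\xi,\mathcal B_\chi)-\tfrac1{16}\big)^+\Big]\Big)^+.$$

All coordinates of $\Phi$ lie in $[0,2]$. If $\xi$ is within $1/16$ of $\mathcal B_\chi$, then every other case has a penalty of at least $2$. Hence $\Phi(\xi)=A_\chi(\xi)$, provided that the coordinates of $A_\chi(\xi)$ lie in $[0,2]$.

The map $\Phi$ is built from rational affine maps and maxima. Using $\max(x,y)=x+(y-x)^+$ and $x=x^+-(-x)^+$, write it as

$$\Phi=A_l\circ(\cdot)^+\circ\cdots\circ(\cdot)^+\circ A_1$$

with rational affine maps $A_j$ and $l\ge2$.

Arrange $l$ layers of coordinates in a ring. Layer $0$ has two blocks $X'$ and $X''$, which represent $\xi=\xi^0+(X')^+-(X'')^+$. The updates are as follows.

- Layer $1$ receives $A_1(\xi)$.
- For $1<j<l$, layer $j$ receives $A_j$ applied to the positive part of layer $j-1$.
- $X'$ receives $A_l$ applied to the positive part of layer $l-1$, minus $\xi^0$. The block $X''$ receives the negative of this.
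- An extra coordinate $\mathrm{out}$ receives the sum of the state coordinates of $\xi$ with label $1$, minus $1/2$.

This defines $W$ and $c$, and no coordinate reads itself.

Let $\xi(t)$ be the vector represented at time $t$, and let $\mu\le1$. All the maps are Lipschitz, so (13) gives a computable constant $C$ with

$$\|\xi(0)-\xi^0\|\le C\mu,\qquad\|\xi(t+l)-\Phi(\xi(t))\|\le C\mu8^{-t}.$$

Since $\Phi$ is bounded, $\xi(t)$ is bounded. Every coordinate is computed in at most $l$ steps from some $\xi(t)$ or from $X(0)$, which gives the bound $R$.

It remains to compare $\xi(ls)$ with $\xi^s$. For a stack of height $h$, call $4^h$ times its absolute error the *scaled error*. The correct map $A_\chi$ preserves scaled errors and removes errors in the state coordinates. After $s$ steps, all heights are at most $h_0+s$, where $h_0$ is the largest initial height.

As long as $\Phi$ agrees with the correct $A_\chi$, the state errors are therefore at most $C\mu$, and the scaled errors are at most

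$$\sum_{s\ge0}4^{h_0+s}\,C\mu\,8^{1-s}=16\,C\mu\,4^{h_0}.$$

Choose $\mu$ so that this is at most $1/16$. Then $\xi(ls)$ is within $1/16$ of the correct box. Its image under $A_\chi$ has coordinates in $[0,2]$, because exact stack codes lie in $[1/4,1]$. By induction, the agreement holds forever.

Thus, with $L=ll_0$, we have $X_{\mathrm{out}}(Lt+1)=\omega_t-\tfrac12+O(\mu)$ uniformly in $t$. Decreasing $\mu$ if necessary completes the proof. ∎

## Appendix D: Proof of Theorem 1

We first extend the network of Lemma 3 so that it tolerates the term $-\kappa u_{n-M}^-$ in (12). We then place its units along the single sequence $u_n$.

**Step 1: The extended network.** The units are three *clocks* $C_1,C_2,C_3$ and four vectors $X,\bar X,S,\bar S$. All are zero for $t<0$. For $t\ge0$, put $J(t)=WX(t-1)^++c\,C_1(t-1)^+$ and

$$\begin{aligned}
&C_1(t)\doteq C_3(t-1)^++[\![t=0]\!],\qquad C_2(t)\doteq C_1(t)^+,\qquad C_3(t)\doteq C_2(t)^+,\\
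&X(t)\doteq J(t)+\kappa\bar S(t-2)^+,\qquad\ \ \bar S(t)\doteq\bar X(t-1)^+,\\
&\bar X(t)\doteq-J(t)+\kappa S(t-2)^+,\qquad S(t)\doteq X(t-1)^+.
\end{aligned} \tag{14}$$

Here $U(t)\doteq x$ means that $U(t)=x-\kappa U(t-3)^-+\text{noise}$. The noise of each unit is an arbitrary number in $[0,\nu]$ for $t\le2$, and is zero afterwards. We assume $0\le\kappa\le\nu\le2^{-11}$.

By induction, the clocks and the vectors $S,\bar S$ are nonnegative, so their terms $\kappa U(t-3)^-$ vanish. Let $A=C_3(2)\in[1,1+9\nu]$. The clocks take values in $[1,A]$ for $t\ge0$, and equal $A$ for $t\ge3$.

Let $E(t)=\max\{\|X(t)-J(t)\|,\|\bar X(t)+J(t)\|\}$, with $E(t)=0$ for $t<0$. Both $\|\bar X^+-X^-\|$ and $\|X^+-\bar X^-\|$ are at most $\|X+\bar X\|\le2E$. Substituting $S$ and $\bar S$ in (14) gives

$$E(t)\le2\kappa E(t-3)+2\nu[\![t\le4]\!].$$

By induction, $E(t)\le2^{14}\nu8^{-t}$. Hence $\|X(0)/A\|\le\nu$ and, for $t\ge1$,

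$$\big\|X(t)/A-W(X(t-1)/A)^+-c\big\|\le2^{14}\nu8^{-t}+9\nu\|c\|\,[\![t\le3]\!].$$

Fix a rational $\nu>0$ so small that $X/A$ satisfies (13). Then $X_{\mathrm{out}}(Lt+1)$ has the sign prescribed by $\omega_t$. Moreover, all units are bounded by a computable rational $R'$ that depends neither on $\kappa$ nor on the noise.

**Step 2: Positions and delays.** Number the scalar units $1,\dots,d$, with the clocks first. Put

$$s_i=4^i-3,\qquad Q=4^{d+1},\qquad M=3Q.$$

Unit $i$ at time $t$ is assigned the position $n=tQ+s_i$. We call all other positive positions *idle*.

A sum of three powers $4^i$ with $i\le d$ is below $Q$, and its base-4 digits determine the summands. Therefore:

$(*)$ *The residue of $s_i+s_j+s_k$ modulo $Q$ determines the multiset $\{i,j,k\}$. The same holds for sums of two terms.*

The right sides of (14) consist of connections from a unit $j$ to a different unit $i$, each reaching back $t'\in\{0,1,2\}$ time-steps. Assign such a connection the delay $t'Q+s_i-s_j$. This delay lies in $[1,M-1]$, since the only connections with $t'=0$ are $1\to2$ and $2\to3$. By $(*)$, different connections have different delays.

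Call a delay in $[1,M-1]$ *free* if it is not congruent modulo $Q$ to any $s_i-s_j$, including the case $i=j$. Define the weights in (12) as follows.

- The delay of a connection gets the weight of that connection.
- Every free delay gets the weight $-\Lambda$.
- Every other delay gets the weight $0$.

Here $\Lambda=R'(\Omega_0+1)+1$, where $\Omega_0$ is a rational bound on the sum of the absolute connection weights for $\kappa\in[0,1]$. All weights are rational affine functions of $\kappa$.

Apply Lemma 2 with these weights and the $\nu$ of Step 1. Run (14) with the resulting $\kappa$, giving unit $i$ at time $t$ the noise $\varphi_{tQ+s_i}$. This noise vanishes for $t\ge3$, as required.

**Step 3: Correctness.** We prove by induction on $n$ that $u_n$ equals the value of the assigned unit if $n$ is not idle, and that $u_n\le0$ if $n$ is idle.

*Suppose that $n=tQ+s_i$.* Earlier idle positions have zero positive part. A delay that reaches a position of unit $j$ is congruent to $s_i-s_j$, so it is not free. By $(*)$, if it belongs to a connection, then that connection goes from $j$ to $i$.

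All assigned positions are odd. The odd delays $1$ and $M+1$ therefore contribute nothing. The position $n-M$ holds unit $i$ at time $t-3$. Thus (12) is exactly the equation of unit $i$ in (14).

*Suppose that $n$ is idle.* The positive terms of (12) sum to at most $R'\Omega_0+R'+1=\Lambda$. Every clock has value at least $1$. It therefore suffices to find an earlier clock position at a free delay.

First let $n<s_3=61$. The only delays below $60$ that are not free are $12$ and $48$. The clock at position $s_1=1$ thus works unless $n\in\{13,49\}$. Position $13=s_2$ is not idle. For $n=49$, the clock at position $13$ has the free delay $36$.

Now let $n>s_3$. Each of the three clocks has a position at a delay in $[1,Q-1]$. Suppose that none of these delays is free, and fix $a,b$ with $n-s_1\equiv s_a-s_b \pmod Q$. For $k\in\{2,3\}$, write $n-s_k\equiv s_{a'}-s_{b'}$. Then

$$s_1+s_a+s_{b'}\equiv s_k+s_{a'}+s_b\pmod Q.$$

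By $(*)$, $k\in\{1,a,b'\}$. We cannot have $k=b'$, since then $n\equiv s_{a'}$ would not be idle. Hence $a=k$ for both $k=2$ and $k=3$, a contradiction. This completes the induction.

It follows that $u_{(Lt+1)Q+s_{\mathrm{out}}}=X_{\mathrm{out}}(Lt+1)$. This gives (3) with $K=LQ$ and $K_0=Q+s_{\mathrm{out}}$. Properties (a) and (b) come from Lemma 1, and every choice above is computable. ∎

## Appendix E: Proof of Corollary 1

Apply Theorem 1 to a machine with output $0,1,0,1,\dots$. Consider an optimal strategy that, with $n$ steps remaining, recovers if and only if $b\ge\vartheta_n$. By Theorem 1(a), it must take the optimal action at the belief $\alpha$. Along $n=Kt+K_0<\Delta_R$, we therefore have $\vartheta_n\le\alpha$ for even $t$ and $\vartheta_n>\alpha$ for odd $t$. This gives $\Delta_R/K-O(1)$ crossings.

Now fix $\Delta_R$ and introduce the crash probabilities $p_{C_1}=x^2$ and $p_{C_2}=x$ of [1]. A period is a finite decision tree, in which every observation sequence without a crash has positive probability. At each such history, the optimal costs of the two actions are continuous at $x=0$. Hence all strict preferences persist for small $x$, including recovery after an alarm.

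Given a recovery and no crash, the next state is still compromised with probability $p_A$. The observation $o_{b_0}$ thus still produces exactly the belief $\alpha$, and the preceding argument applies.

It remains to check the assumptions of [1, Thm. 1]. Assumption A, that all four probabilities lie in $(0,1)$, holds by construction. So does assumption B, that $p_A+p_U\le1$. Assumption C reads

$$\frac{p_{C_1}(1-p_U)}{p_A(1-p_{C_1})+p_{C_1}(1-p_U)}\le p_{C_2}.$$

It holds for small $x$, because its left side is $O(x^2)$. Assumptions D and E hold because the detector on the two hidden states is strictly positive and TP-2. ∎

## Appendix F: Proof of Theorem 2

We use the time hierarchy theorem for multitape machines [12]: if $t_2$ is time-constructible and $t_1\log t_1=o(t_2)$, then some language lies in $\mathrm{DTIME}(t_2)$ but not in $\mathrm{DTIME}(t_1)$.

Choose an integer $r\ge2/\varepsilon$, and let $m$ denote input length. There is a language $\mathcal L\in\mathrm{DTIME}(2^{rm})$ that is EXPTIME-hard and does not lie in $\mathrm{DTIME}(2^{(r-1)m})$. To obtain it, take the tagged union of a padded EXPTIME-complete language and a language from the hierarchy theorem.

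For $k\ge1$, let $x_k$ be the binary expansion of $k$ without its leading $1$. We build a machine that works in rounds. In round $k$, it decides whether $x_k\in\mathcal L$, clears its work tapes, and increments $k$. This takes $O(k^r)$ steps.

In parallel, on separate tapes, the machine runs $r$ nested sweeps over unary counters of length $k$ and then extends the counters. The duration of these sweeps is exactly a polynomial in $k$ of degree $r$. We slow them by a constant factor so that they always finish last, and we let them end the round. Round $k$ then ends at a time $t_k$ that is a polynomial in $k$ of degree $r+1$. We label the state at that time $0$ if and only if $x_k\in\mathcal L$.

Apply Theorem 1 to this machine. By (3), $x_k\in\mathcal L$ if and only if the answer to Problem 2 is "yes" for

$$\Delta_R=Kt_k+K_0+1.$$

This number is computable in time polynomial in $m=|x_k|$, which proves EXPTIME-hardness. Theorem 1(b) gives part (b), and hence membership in EXPTIME. This proves part (a).

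Finally, $\Delta_R=O(2^{(r+1)m})$ and $(r+1)(1-\varepsilon)\le r-1$. An algorithm with running time $O(\Delta_R^{1-\varepsilon})$ would therefore place $\mathcal L$ in $\mathrm{DTIME}(2^{(r-1)m})$. This proves part (c). ∎

## Appendix G: Proof of Proposition 1

We use the standard argument based on the average-cost optimality equation [16]. Let $\mathcal D$ be the set of convex nonincreasing functions $D$ on $[0,1]$ with $D(0)=1$ and Lipschitz constant at most $\eta+1/p$. This set is convex and compact in the uniform norm.

For $D\in\mathcal D$, write $TD^+(b)=\psi(q(b))$. The function $\psi:[0,1]\to[0,1]$ is nonincreasing by the argument in §III. It is convex because it is a sum of perspectives of $D^+$. Its slopes on $[p,1]$ are therefore at least $-1/p$. Hence

$$D\mapsto1-\eta b+TD^+(b)-TD^+(0)$$

maps $\mathcal D$ continuously into itself. By Schauder's theorem it has a fixed point $D$, which is strictly decreasing and has a zero $\bar\alpha\le1/\eta$.

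Put $\rho=1-TD^+(0)$ and $G=1-D^+$. The fixed-point equation gives

$$\begin{aligned}
1+TG(0)&=\rho+G(b)+D^+(b),\\
\eta b+TG(b)&=\rho+G(b)+D^-(b).
\end{aligned}$$

The first identity corresponds to recovering and the second to waiting. Sum them in expectation over a period. The terms in $G$ cancel, since the period follows a recovery and ends with one.

The expected cost of any strategy is thus $\rho\Delta_R$ plus the expected sum of $D^+(b)$ over its recoveries and $D^-(b)$ over its waits. In particular, it is at least $\rho\Delta_R$. For the constant threshold $\bar\alpha$, every extra term vanishes except the one at the forced recovery, which is at most $1$. Dividing by $\Delta_R$ completes the proof. ∎

## References

[1] K. Hammar and R. Stadler, "Intrusion tolerance for networked systems through two-level feedback control," arXiv:2404.01741, 2024.

[2] M. A. Girshick and H. Rubin, "A Bayes approach to a quality control model," *Annals of Mathematical Statistics*, vol. 23, 1952.

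[3] A. Grosfeld-Nir, "A two-state partially observable Markov decision process with uniformly distributed observations," *Operations Research*, vol. 44, no. 3, 1996.

[4] T. Ben-Zvi and A. Grosfeld-Nir, "Partially observed Markov decision processes with binomial observations," *Operations Research Letters*, vol. 41, no. 2, 2013.

[5] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, 1987.

[6] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *ICALP*, 2019, arXiv:1807.04920.

[7] A. Varonka and K. Watanabe, "On piecewise affine reachability with Bellman operators," arXiv:2502.19923, 2025.

[8] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory of Computing Systems*, vol. 36, 2003.

[9] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, 1995.

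[10] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

[11] M. Cosnard, M. Tchuente, and G. Tindo, "Sequences generated by neuronal automata with memory," *Complex Systems*, vol. 6, 1992.

[12] F. C. Hennie and R. E. Stearns, "Two-tape simulation of multitape Turing machines," *Journal of the ACM*, vol. 13, 1966.

[13] J. M. Calabrese, "Bayesian process control for attributes," *Management Science*, vol. 41, no. 4, 1995.

[14] K. Avrachenkov, A. Piunovskiy, and Y. Zhang, "Threshold structure of optimal policies in restart POMDPs," arXiv:2608.10936, 2026.

[15] K. Hammar and Y. Li, "Recovery control in replicated systems through autonomous multiagent rollout," arXiv:2607.11187, 2026.

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
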